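# Constraint satisfaction under one scalar time-invariant dynamic uncertainty is NP-hard to approximate, even with nonlinear and adaptive controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we ask how close a tractable design can come to the smallest possible tube for a linear system with a dynamic uncertainty. We consider multi-input systems of order $n_x$ with measured state and one scalar, linear, time-invariant uncertainty whose decay rate is part of the problem data. For every fixed $\epsilon\in(0,1)$, we prove that it is NP-hard to tell two cases apart. In the first, integral quadratic constraints certify that a linear controller satisfies the constraints. In the second, every causal controller, including nonlinear, adaptive, and randomized ones, exceeds them by the factor $2^{n_x^{1-\epsilon}}$ for some admissible uncertainty and disturbance. Without any complexity assumption, we also construct systems for which every convex formulation of model predictive control is conservative by an arbitrarily large factor. Both results rest on a prediction bound of Kolmogorov–Szegő type that holds in closed loop.

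## I. Introduction

Tube-based model predictive control (MPC) enforces constraints by reserving a margin for everything the model does not predict. For dynamic uncertainties described by integral quadratic constraints (IQCs) [3], Schwenkel, Köhler, Müller, and Allgöwer [1] developed an output-feedback scheme that makes this margin small by designing a controller and an estimator. The estimator results from one semi-definite program, but the controller comes from an iteration without a global guarantee [2]. One may hope to close this gap with a better algorithm. One may also hope to avoid it with a better architecture, since an MPC can act nonlinearly, adapt its multipliers, and learn a time-invariant uncertainty from data.

We show that neither route succeeds in general, unless P = NP. Our systems have a finite impulse response, a measured state, and a single scalar linear time-invariant (LTI) uncertainty with a weighted gain bound, as in the example of [1]. The number of inputs and the decay rate of the uncertainty depend on the instance. The main result (Theorem 2) states that it is NP-hard to distinguish systems on which the design conditions of [1] can be met from systems on which *every* causal controller violates the constraints by an exponential factor. The violation occurs with high probability for a random uncertainty that is drawn independently of the controller.

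The same construction shows that a section of the set of safe initial states can approximate the set of sparse vectors (Theorem 3). Hence, convex MPC formulations of any size can be arbitrarily conservative (Corollary 2). It also shows that dual control with a Gaussian prior and a quadratic cost is NP-hard to approximate (Corollary 3). The common cause is the influence of the input on the estimation error. The output of an unknown LTI system is predictable only to the extent that its input occupies few frequency bands, and choosing these bands is a combinatorial problem.

*Related work.* With dynamic IQCs, robust estimation [1], [4] and robust feedforward design [5] are each convex. Our systems combine one problem of each kind. Robustness analysis is NP-hard when the number of uncertainty blocks grows [6], [7], whereas scalings analyze robust $\mathcal H_\infty$-performance exactly for one scalar dynamic block [8]. For synthesis, hardness is known for restricted controller structures [9], including, recently, unconstrained static output feedback [10], [11].

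Hardness within a class of linear controllers does not carry over to MPC, because nonlinear feedback can be strictly stronger against time-invariant uncertainty [12], [13]. A bound over all causal controllers must account for probing and learning, that is, for dual control [14]. Partially observed decision problems with finite state spaces are known to be hard [15]. We are not aware of a published hardness result over all causal controllers for a linear system with one scalar LTI uncertainty.

Several ingredients are classical. The geometric mean of a spectrum is the prediction error variance of a stationary process [16], and Lemma 1 combines this formula with the pulse compression idea of radar. Gaussian priors remain conditionally Gaussian under feedback [17], a fact that has been used to prove limitations of adaptive control [18]. The reduction from exact cover to sparse solutions of linear equations is due to Natarajan [19]. The midpoint argument in Corollary 2 is the one used in [20].

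*Outline.* Section II states the problem, and Section III bounds the accuracy of any predictor. Section IV constructs a family of systems in which this accuracy counts the inputs in use. The consequences for tube design and for the feasible set of an MPC follow in Sections V and VI.

*Notation.* We write $[x;y]$ for stacked vectors and $\mathbb I_{[a,b]}$ for the integers in $[a,b]$. The inequality $z\le\gamma$ is meant entrywise. The all-ones vector is $\mathbf 1$, the indicator vector of $S$ is $\mathbf 1_S$, and $\|a\|_0$ counts nonzero entries. For signals, $\|x\|_{\rm peak}\triangleq\sup_t\|x_t\|_2$ and $\|x\|_{\ell_2}^2\triangleq\sum_t\|x_t\|_2^2$. A scalar signal is identified with $x(\lambda)\triangleq\sum_{t\ge0}x_t\lambda^t$, so that convolution $*$ becomes multiplication. Complex conjugation is denoted by $(\cdot)^*$. Further, $\ln^+\triangleq\max\{\ln,0\}$ and $\langle f\rangle_r\triangleq\frac1{2\pi}\int_0^{2\pi}f(re^{\mathrm i\omega})\,d\omega$.

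Let $f\ge1$ be continuous on $|\lambda|=r$ with $f(\lambda^*)=f(\lambda)$. Its *outer function* is the analytic function $W$ on $|\lambda|<r$ for which $W(0)>0$ and $\ln|W|$ is the Poisson integral of $\ln f$ [21, Ch. 11 and 17]. It has real coefficients and satisfies $1\le|W|\le\max f$ and $W(0)=\exp\langle\ln f\rangle_r$. Its modulus extends continuously to the circle, where it equals $f$.

## II. Problem Setup

We study the linear system

$$
\begin{aligned}
x_{t+1}&=Ax_t+B^pp_t+B^dd_t+B^uu_t,\\
q_t&=C^qx_t+D^{qu}u_t,\\
z_t&=C^zx_t+D^{zp}p_t+D^{zd}d_t+D^{zu}u_t
\end{aligned}\tag{1}
$$

with state $x_t\in\mathbb R^{n_x}$, input $u_t$, disturbance $\|d\|_{\rm peak}\le1$, and constraints $z_t\le1$. The scalar signals $p$ and $q$ are related by $p=\delta*q$. For a given $\rho\in(0,1)$, the unknown real impulse response $\delta$ belongs to

$$
\boldsymbol\Delta_\rho\triangleq\Big\{\delta:\ \sup_{|\lambda|<1/\rho}|\delta(\lambda)|\le1\Big\}.\tag{2}
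$$

In the notation of [1], this is the bound $\|\Delta_\rho\|_\infty\le1$. As our results are negative, the following restrictions make them stronger.

**Assumption 1.** The matrices in (1) are rational, $A$ is nilpotent, the transfer function from $p$ to $q$ is zero, and $x_t$ is measured at time $t$.

**Definition 1.** A *causal controller* is a sequence of Borel maps that compute $u_t$ from $x_0,\dots,x_t$ and a random seed independent of $(\delta,d)$. It is *deterministic* if it does not use the seed.

No limit is placed on memory or computation. The smallest possible tube is

$$
\gamma^\star\triangleq\inf\ \sup\big\{\|z\|_{\rm peak}:\ x_0=0,\ \delta\in\boldsymbol\Delta_\rho,\ \|d\|_{\rm peak}\le1\big\},
$$

where the infimum is over deterministic causal controllers. The *safe set* $\mathcal X(\gamma)$ consists of all $x_0$ from which such a controller achieves $z_t\le\gamma$ for all $t$ and all admissible $\delta$ and $d$.

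Next, we recall the design conditions of [1]. Close the loop with an LTI controller $K$, add an auxiliary signal $\hat q$ to $q$, and set $w\triangleq[\hat q;d]$. A bar denotes the loop transformation, for example $\bar p_t\triangleq\rho^{-t}p_t$. The output $s_t$ of the IQC filter of length $\nu$ stacks the current and the last $\nu$ values of $\bar q+\bar{\hat q}$, followed by those of $\bar p$. The transformed uncertainty is a causal contraction that commutes with scalar filters. Therefore, $\sum_{j<t}s_j^\top Ms_j\ge0$ for all $t$ and all

$$
M\in\mathbb M\triangleq\{\operatorname{diag}(Y,-Y):\ Y\succeq0\}.
$$

Let $\chi$ collect the filter state and the transformed states of (1) and $K$. Its successor $\chi^+$ and the outputs $s$ and $\bar z$ are linear in $(\chi,\bar p,\bar w)$.

**Definition 2.** Let $\alpha\triangleq\rho^2/(1-\rho^2)$. The controller $K$ is *certified at level* $\gamma>0$ if there exist $P\succ0$, $M_1,M_2\in\mathbb M$, and $\mu\in[0,\gamma]$ such that $V(\chi)\triangleq\chi^\top P\chi$ satisfies, for all $(\chi,\bar p,\bar w)\neq0$,

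$$
V(\chi^+)-V(\chi)+s^\top(M_1+M_2)s-\mu\|\bar w\|_2^2<0,\tag{3}
$$

$$
-V(\chi)+s^\top M_2s+\tfrac\alpha\gamma\|\bar z\|_2^2-\alpha(\gamma-\mu)\|\bar w\|_2^2<0.\tag{4}
$$

This is [1, Assumption 2] with zero terminal costs. It implies a robust peak-to-peak gain of at most $\gamma$ from $w$ to $z$ [2, Theorem 3], and hence $\gamma^\star\le\gamma$. For $\gamma=1$, it also guarantees that the terminal conditions of the MPC scheme in [1] can be met [1, Lemma 1].

## III. Limits of robust prediction

In this section, we consider the prediction of the scalar signal $v=\delta*q+d$ from its past, where $q$ is known and $\delta$ and $d$ are not. For a bounded real sequence $q$ and $r\in(0,1)$, define

$$
\sigma_r(q)\triangleq\exp\big\langle\tfrac12\ln(1+|q|^2)\big\rangle_r.
$$

The next lemma shows that an LTI uncertainty can stay invisible until a time $\tau$ and then produce a pulse of this size.

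**Lemma 1.** *Suppose that*

$$
\sqrt{\tau+1}\;r^\tau\|q\|_{\rm peak}\le1-r.\tag{5}
$$

*Then there exist $\delta,d\in\mathbb R^{\tau+1}$ with $\|[\delta;d]\|_2\le2$ such that $(\delta*q+d)_t=0$ for $t<\tau$ and $(\delta*q+d)_\tau=\sigma_r(q)$.*

*Proof.* Let $Q(\lambda)\triangleq q(r\lambda)$, and let $W$ be the outer function of $\sqrt{1+|Q|^2}$ on the unit circle. Then $W(0)=\sigma_r(q)$. The functions $G\triangleq Q/W$ and $H\triangleq1/W$ are bounded and analytic with real coefficients. Almost everywhere on the unit circle,

$$
|G|^2+|H|^2=1,\qquad G^*Q+H^*=W.
$$

The first identity gives $\sum_j(G_j^2+H_j^2)=1$. In the second, take the Fourier coefficient of index $-i$ and multiply by $r^i$ to obtain

$$
\sum_{j\ge i}r^jG_jq_{j-i}+r^iH_i=\begin{cases}\sigma_r(q),&i=0,\\0,&i\ge1.\end{cases}\tag{6}
$$

For $i\in\mathbb I_{[0,\tau]}$, set

$$
\delta_{\tau-i}\triangleq r^iG_i,\qquad d_{\tau-i}\triangleq r^iH_i+\sum_{j>\tau}r^jG_jq_{j-i}.
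$$

The left side of (6) then equals $(\delta*q+d)_{\tau-i}$. By (5), each of the $\tau+1$ sums over $j>\tau$ has modulus at most $(\tau+1)^{-1/2}$. The norm bound follows from the triangle inequality. ∎

The uncertainty in Lemma 1 is tailored to $q$. The following theorem obtains the same order of error from a random uncertainty, even if $q$ is generated by feedback from $v$.

**Theorem 1.** *Let $\delta_0,\dots,\delta_\tau,d_0,\dots,d_\tau$ be independent with distribution $\mathcal N(0,\theta^2)$, $\theta>0$. Let $v_t=(\delta*q+d)_t$ for $t\le\tau$, where $q_t$ is a Borel function of $v_0,\dots,v_{t-1}$. Let the prediction $\hat v$ and the event $\mathcal A$ depend measurably on $v_0,\dots,v_{\tau-1}$. Suppose that on $\mathcal A$, the values $q_0,\dots,q_\tau$ have a continuation that satisfies (5) and $\sigma_r(q)\ge\sigma>0$. Then, for all $c>0$,*

$$
\Pr\big(\mathcal A\ \text{and}\ |v_\tau-\hat v|\le c\big)\le\frac{2c}{\theta\sigma}.\tag{7}
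$$

The proof is given in the Appendix. The quantity $\sigma_r(q)$ is a geometric mean over frequency. Strong excitation of one more band therefore multiplies the unavoidable error, which is the effect we exploit next.

## IV. System construction

The data of the construction are integers $1\le n<m$ and $g\ge1$, a matrix $E\in\{0,1\}^{n_\xi\times m}$, and a vector $b\in\{0,\mathbf 1\}$. Define

$$
\begin{gathered}
\Gamma\triangleq2^g,\qquad h\triangleq\frac1{16m^2},\qquad\eta\triangleq h^5,\qquad\rho\triangleq1-\eta^2,\qquad J\triangleq\frac{4h^3}{3\pi},\\
k\triangleq\frac{6000\,m(m+g)}{h^3},\qquad\tau\triangleq\frac{4k}\eta,\qquad U\triangleq\frac{4m\Gamma}\eta.
\end{gathered}\tag{8}
$$

Both $k$ and $\tau$ are integers. Let $\kappa$ be an integer power of $2$ with

$$
\big|\ln\kappa+(n+\tfrac12)kJ\big|\le1.\tag{9}
$$

For $l\in\mathbb I_{[1,m]}$, we use the band-pass filter

$$
\phi_l(\lambda)\triangleq(1+h^2)\lambda^2-\Big(\frac{1+\lambda^2}2-4lh\lambda\Big)^2
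$$

with pass band $B_l\triangleq\{\omega\in[0,2\pi):|\cos\omega-4lh|<h\}$. These bands are disjoint, and the filters have almost the same logarithmic area $J$.

**Lemma 2.** *The absolute values of the coefficients of $\phi_l$ sum to at most $3$. For $r=1-\eta$ and $\omega\in B_j$ with $j\ne l$, we have $|\phi_l(re^{\mathrm i\omega})|\le1$. Moreover,*

$$
\langle\ln^+|\phi_l|\rangle_{1+\eta}\le\Big(1+\frac1{10m}\Big)J,\qquad
\frac1{2\pi}\int_{B_l}\ln|\phi_l(re^{\mathrm i\omega})|\,d\omega\ge\Big(1-\frac1{10m}\Big)J.\tag{10}
$$

The system has the input $u_t=[\hat v_t;a_t]$ with $a_t=[a_t^1;\dots;a_t^m]$ and the disturbance $d_t=[d_t^0;d_t^1]$. With $v_t\triangleq p_t+d_t^0$, it is given by

$$
\begin{gathered}
\xi_{t+1}=b\,d_t^1,\qquad\zeta_{t+1}=v_t,\qquad q(\lambda)=\sum_{l=1}^m\phi_l(\lambda)^k\,a^l(\lambda),\\
z_t=[z_t';-z_t'],\qquad z_t'=\Big[\kappa(v_t-\hat v_t);\ \ \frac{\eta}{4m}\,a_t;\ \ 4\Gamma^2(Ea_t-\xi_t)\Big].
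\end{gathered}\tag{11}
$$

The state consists of $\xi_t$, $\zeta_t$, and the last $4k$ values of $a$, so that $n_x=n_\xi+1+4km$. We write $x(\xi)$ for the state with first block $\xi$ and all other entries zero. The system satisfies Assumption 1, and its matrices can be computed in time polynomial in $n_\xi$, $m$, and $g$.

The constraints assign two tasks to the controller. It must distribute the measured demand $\xi_t$ over $m$ bounded actuators, each of which excites the uncertainty in its own band. It must also cancel $v_t$ using $\hat v_t$, which is chosen before $v_t$ is measured. If at most $n$ actuators are used, a linear prediction error filter $F$ solves the second task.

**Lemma 3.** *For every $S\subseteq\mathbb I_{[1,m]}$ with $|S|\le n$, there is a real polynomial $F$ of degree at most $\tau$ with $F(0)=1$ and*

$$
0<\kappa|F(\lambda)|\Big(1+\sum_{l\in S}|\phi_l(\lambda)|^k\Big)\le\frac\eta4\qquad\text{for all }|\lambda|\le1/\rho.\tag{12}
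$$

We call actuator $l$ *active* if $\max\{|a_0^l|,|a_1^l|\}\ge1/U$. Once an actuator is active, bounded inputs at later times cannot empty its band again.

**Lemma 4.** *Let $a$ be finitely supported with $|a_t^l|\le U$ for all $t$ and $l$, and let at least $n+1$ actuators be active. Then, for $r=1-\eta$, the signal $q$ in (11) satisfies (5) and $\sigma_r(q)\ge e^{(n+0.8)kJ}$.*

To apply Theorem 1, let $\vartheta\triangleq[\delta_0;\dots;\delta_\tau;d_0^0;\dots;d_\tau^0]$, and set all later values of $\delta$ and $d^0$ to zero. Define

$$
\theta\triangleq\frac{\rho^\tau}{4(\tau+1)},\qquad R_0\triangleq\frac{\rho^\tau}{2\sqrt{\tau+1}}.\tag{13}
$$

Let $\mathcal G$ be the distribution $\mathcal N(0,\theta^2I)$ of $\vartheta$, and let $\mathcal G_0$ be $\mathcal G$ conditioned on $\|\vartheta\|_2\le R_0$. This condition implies $\sum_t\rho^{-t}|\delta_t|\le\frac12$, hence $\delta\in\boldsymbol\Delta_\rho$, and $\|d^0\|_{\ell_2}\le\frac12$.

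**Lemma 5.** *Fix an initial state $x(\xi)$, a signal $d^1$, and a causal controller. Consider the event that at least $n+1$ actuators are active and $z_t\le\Gamma$ for all $t\le\tau$. Its probability is at most $1/(2\Gamma)$ under $\mathcal G$ and at most $1/\Gamma$ under $\mathcal G_0$.*

Lemmas 2–5 are proven in the Appendix.

## V. Hardness of tube design

We can now state the main result. Its first case concerns the small class of controllers used in [1], while its second case concerns all controllers.

**Theorem 2.** *Fix $\epsilon\in(0,1)$. Consider a system (1) that satisfies Assumption 1, with $x_0=0$, and a rational $\rho\in(0,1)$ with $1/(1-\rho)\le n_x^\epsilon$. Let $\Gamma_0\triangleq2^{n_x^{1-\epsilon}}$. It is NP-hard to distinguish the following cases.*

*(a) An LTI controller of order at most $n_x^2$ is certified at level $1$ with a filter of length at most $n_x^2$.*

*(b) There is a probability distribution on pairs $(\delta,d)$ with $\delta\in\boldsymbol\Delta_\rho$ and $\|d\|_{\ell_2}\le1$ under which every causal controller satisfies*

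$$
\Pr\big(z_t\le\Gamma_0\ \text{for all }t\le n_x^2\big)\le1/\Gamma_0.
$$

The proof is given in the Appendix. In case (a), we have $\gamma^\star\le1$, and in case (b), we have $\gamma^\star\ge\Gamma_0$. Any design method that guarantees a tube provides an upper bound on $\gamma^\star$, whatever controller it uses. Hence, the next statement applies to all such methods that run in polynomial time.

**Corollary 1.** *Suppose that $\mathrm P\ne\mathrm{NP}$. Every polynomial-time algorithm that returns a bound $\hat\gamma\in[\gamma^\star,\infty]$ for the instances of Theorem 2 returns $\hat\gamma\ge\Gamma_0$ on infinitely many instances of type (a).*

*Proof.* Otherwise, the test $\hat\gamma<\Gamma_0$ together with a finite list of exceptions would distinguish (a) from (b). ∎

**Remark 1 (Other gains).** The disturbances in case (b) have energy at most one. By (17) below and the maximum principle, the controller constructed for case (a) also has a robust $\mathcal H_\infty$-norm of at most one. The same gap therefore holds for the $\ell_2$-gain and the energy-to-peak gain.

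**Remark 2 (Scope).** In the reduction, the number of inputs grows, $\rho$ tends to one, and the system gains span an exponentially large range. Theorem 2 makes no claim for a fixed $\rho$ or a fixed number of inputs. It concerns constraints that must hold from $t=0$ on, and it does not exclude good asymptotic performance after a learning phase.

## VI. Feasible sets of model predictive control schemes

In this section, we turn to nonzero initial states and obtain an obstruction that needs no complexity assumption. We set $b=0$, so that only the scalar disturbance $d^0$ acts on (11).

**Theorem 3.** *Consider (11) with $b=0$.*

*(i) If $\xi=Ea$ with $\|a\|_0\le n$ and $\|a\|_\infty\le1$, then $x(\xi)\in\mathcal X(1)$. An open-loop sequence $(a_t)$ and an LTI predictor achieve this.*

*(ii) If $x(\xi)\in\mathcal X(\Gamma)$, then $\|\xi-Ea\|_\infty<1/(2\Gamma)$ for some $a$ with $\|a\|_0\le n$.*

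The proof is given in the Appendix. For $E=I$, this section of the safe set approximates the set of $n$-sparse vectors, which is far from convex.

**Corollary 2.** *For all $n,g\ge1$ and $\Gamma=2^g$, there are a rate $\rho$ and a system of order polynomial in $n$ and $g$ that satisfies Assumption 1 and has the following property. No set $\mathcal F$ with*

$$
\Gamma^{-1}\mathcal X(1)\subseteq\mathcal F\subseteq\mathcal X(\Gamma)\tag{14}
$$

*is a union of fewer than $2^n$ convex sets.*

*Proof.* Take $m=2n$ and $E=I$. By Theorem 3(i), $\mathcal F$ contains the $\binom{2n}n\ge2^n$ points $\Gamma^{-1}x(\mathbf 1_S)$ with $|S|=n$. The midpoint of any two of them has at least $n+1$ entries of size at least $1/(2\Gamma)$. By Theorem 3(ii), it lies outside $\mathcal X(\Gamma)$. Hence, a convex subset of $\mathcal F$ contains at most one of these points. ∎

Suppose that the first optimization problem of an MPC scheme has constraints that are jointly convex in $x_0$ and the decision variables. Then its set $\mathcal F$ of feasible initial states is convex and cannot satisfy (14). The scheme either fails to guarantee even $z_t\le\Gamma$, or it rejects a safe state that has been scaled down by $\Gamma$. This holds for any horizon and any number of variables. The choice $n=1$ gives examples with three inputs, a fixed $\rho$, and order $O(\log\Gamma)$. For general $n$, a formulation that is convex apart from binary variables needs at least $n$ of them.

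The hardness also persists if constraints and worst cases are replaced by an expected quadratic cost.

**Corollary 3.** *Fix $\epsilon\in(0,1)$. Let a system satisfying Assumption 1 with scalar disturbance, a rational initial state, a horizon $\tau\le n_x^2$, and a rational $\theta>0$ be given. Let $\delta_0,\dots,\delta_\tau,d_0,\dots,d_\tau$ be independent with distribution $\mathcal N(0,\theta^2)$. It is NP-hard to approximate the infimum of $\mathbb E\sum_{t=0}^\tau\|z_t\|_2^2$ over all causal controllers within the factor $2^{n_x^{1-\epsilon}}$.*

The proof is given in the Appendix. In this problem, a Kalman filter computes the posterior of $\delta$ exactly [17], so the difficulty lies in the choice of the input.

**Remark 3 (Time invariance).** A time-varying uncertainty with the same weighted gain may output $\pm q_t$ at one instant and zero at all others. Robustness against it forces the convex condition $\kappa|q_t|\le\Gamma$ on the run with $p=0$, and concentrating $q$ in few bands no longer helps. Our construction thus relies on time invariance, which is the property that the dynamic multipliers in Definition 2 exploit.

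## Appendix

We first collect some consequences of (8). Since $m\ge2$, we have $h\le2^{-6}$ and $\eta\le2^{-30}$. With $\Omega\triangleq e^{kJ/10}$,

$$
14\eta\le\frac J{20m},\qquad U^{10m}\le\Omega\le e^{k/2},\qquad4(\tau+1)\le\Omega.\tag{15}
$$

The first inequality follows from $J\ge0.42h^3$ and $m\ge2$. For the second, $U=2^{22+g}m^{11}$ gives $\ln U\le22(m+g)$, while $kJ\ge2500\,m(m+g)$ and $J\le1$. For the third, each of $200$, $1/J$, and $1/\eta$ is at most $U$, so that

$$
4(\tau+1)\le\frac{20k}\eta=\frac{200\ln\Omega}{J\eta}\le U^3\sqrt\Omega\le\Omega.
$$

**Proof of Theorem 1.** Let $T$ be the lower triangular Toeplitz matrix with first column $[q_0;\dots;q_\tau]$. It depends only on $v'\triangleq[v_0;\dots;v_{\tau-1}]$. Given $\delta$ and $v_0,\dots,v_{t-1}$, the variable $v_t$ is normal with mean $(T\delta)_t$ and variance $\theta^2$. Hence, the joint density of $(\delta,v)$ is proportional to

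$$
\exp\Big(-\frac{\|\delta\|_2^2+\|v-T\delta\|_2^2}{2\theta^2}\Big).
$$

For fixed $v$, the matrix $T$ is constant. Integrating over $\delta$ therefore shows that the density of $v$ is proportional to

$$
(\det C)^{-1/2}\exp\Big(-\frac{v^\top C^{-1}v}{2\theta^2}\Big),\qquad C\triangleq I+TT^\top.
$$

As $C$ does not depend on $v_\tau$, the conditional distribution of $v_\tau$ given $v'$ is normal with variance $\theta^2/(C^{-1})_{\tau\tau}$.

For every $y\in\mathbb R^{\tau+1}$, the least-norm formula gives

$$
y^\top C^{-1}y=\min\big\{\|[\tilde\delta;\tilde d]\|_2^2:\ T\tilde\delta+\tilde d=y\big\}.
$$

On $\mathcal A$, apply this identity and Lemma 1 with $y=[0;\dots;0;\sigma_r(q)]$ to obtain $\sigma^2(C^{-1})_{\tau\tau}\le4$. The conditional standard deviation is thus at least $\theta\sigma/2$. Any interval of length $2c$ then has conditional probability at most $4c/(\sqrt{2\pi}\,\theta\sigma)\le2c/(\theta\sigma)$. Integrating over $\mathcal A$ proves (7). ∎

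**Proof of Lemma 2.** Let $c_l\triangleq4lh\le1/(4m)\le1/8$. The absolute coefficients of $\phi_l$ sum to at most $1+h^2+(1+c_l)^2<3$. As $\phi_l$ has degree four, $|\phi_l'|\le13$ on $|\lambda|\le1+\eta$. Hence, moving radially from the unit circle to radius $1\pm\eta$ changes $|\phi_l|$ by at most $13\eta$.

On the unit circle,

$$
e^{-2\mathrm i\omega}\phi_l(e^{\mathrm i\omega})=1+h^2-(\cos\omega-c_l)^2\ge-\tfrac12.
$$

Thus, $|\phi_l(e^{\mathrm i\omega})|>1$ exactly on $B_l$. On $B_j$ with $j\ne l$, we have $|\cos\omega-c_l|\ge3h$ and therefore $|\phi_l(e^{\mathrm i\omega})|\le1-8h^2$. Since $13\eta\le8h^2$, the second claim follows.

Substituting $y=\cos\omega-c_l$ gives

$$
J_l\triangleq\langle\ln^+|\phi_l|\rangle_1=\frac1\pi\int_{-h}^h\frac{\ln(1+h^2-y^2)}{\sqrt{1-(c_l+y)^2}}\,dy.
$$

The numerator lies between $(1-h^2)(h^2-y^2)$ and $h^2-y^2$. As $(c_l+y)^2\le25/(256m^2)\le1/(20m)$, the reciprocal of the denominator lies between $1$ and $1+1/(20m)$. With $\frac1\pi\int_{-h}^h(h^2-y^2)\,dy=J$ and $h^2\le1/(20m)$, we obtain $|J_l-J|\le J/(20m)$.

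Passing to radius $1+\eta$ raises $\ln^+|\phi_l|$ by at most $13\eta$. On $B_l$, passing to radius $1-\eta$ lowers $\ln|\phi_l|$ by at most $-\ln(1-13\eta)\le14\eta$. Now (10) follows from (15). ∎

**Proof of Lemma 3.** Let $R\triangleq1+\eta$ and $f\triangleq1+\sum_{l\in S}|\phi_l|^k$, and let $W$ be the outer function of $f$ on $|\lambda|=R$. The function $f/|W|$ is a sum of moduli of analytic functions and equals one on this circle. By the maximum principle, $f\le|W|$ inside. Since $|\phi_l|\le3R^4\le4$ and $n+1\le m$, we also have $1\le|W|\le m4^k$. From $\ln f\le\ln m+k\sum_{l\in S}\ln^+|\phi_l|$ and (10), we get

$$
W(0)\le m\,e^{(n+0.1)kJ}.
$$

Let $H$ be the Taylor polynomial of $1/W$ of degree $\tau$. The $j$-th coefficient of $1/W$ has modulus at most $R^{-j}$, and $\rho R\ge e^{\eta/2}$. For $|\lambda|\le1/\rho$, this yields

$$
|WH-1|\le m4^k\sum_{j>\tau}e^{-j\eta/2}\le\frac{2m}\eta4^ke^{-2k}\le\frac{2m}\eta e^{-k/2}\le\frac12,
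$$

where the last step uses $e^{k/2}\ge U$. Therefore, $F\triangleq W(0)H$ satisfies $F(0)=1$ and has no zeros in $|\lambda|\le1/\rho$. On this disc, (9) and (15) give

$$
\kappa|F|f\le\tfrac32\kappa W(0)\le5m\,\Omega^{-4}\le\eta/4.\qquad∎
$$

**Proof of Lemma 4.** By Lemma 2, $\|q\|_{\rm peak}\le mU3^k\le mUe^{2k}$. Further, $r^\tau\le e^{-4k}$, and $\sqrt{\tau+1}\le e^k$ by (15). The left side of (5) is thus at most $mUe^{-k}\le\eta=1-r$.

On $|\lambda|\le r$, we have $|a^l|\le U/\eta$. For an active $l$, the function

$$
L_l\triangleq\ln\frac U{\eta|a^l|}
$$

is therefore nonnegative and superharmonic on this disc. By Cauchy's estimate for the coefficients $a_0^l$ and $a_1^l$, there is a point $\lambda_0$ with $|\lambda_0|=r/2$ and $|a^l(\lambda_0)|\ge r/(2U)\ge1/(3U)$. The Poisson kernel of the disc at $\lambda_0$ is at least $1/3$. Hence,

$$
\langle L_l\rangle_r\le3L_l(\lambda_0)\le3\ln(3U^2/\eta)\le9\ln U.\tag{16}
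$$

At $\lambda=re^{\mathrm i\omega}$ with $\omega\in B_l$, all other filters have modulus at most one, so that

$$
|\phi_l|^k|a^l|\le|q|+(m-1)\frac U\eta\le\frac{mU}\eta\sqrt{1+|q|^2}.
$$

Equivalently, $\frac12\ln(1+|q|^2)\ge k\ln|\phi_l|-L_l-\ln m$ on this band. We integrate this inequality over the disjoint bands of $n+1$ active actuators and use $\ln(1+|q|^2)\ge0$ elsewhere. With (10), (15), and (16), we arrive at

$$
\ln\sigma_r(q)\ge(n+0.9)kJ-9m\ln U-\ln m\ge(n+0.8)kJ.\qquad∎
$$

**Proof of Lemma 5.** It suffices to prove the bounds for each fixed seed. Then $u_t$ and $q_t$ are Borel functions of $v_0,\dots,v_{t-1}$. Let $\mathcal A$ be the event that at least $n+1$ actuators are active and $\|a_t\|_\infty\le U$ for all $t\le\tau$. It depends only on $v_0,\dots,v_{\tau-1}$. By (11), the event in the lemma implies both $\mathcal A$ and $|v_\tau-\hat v_\tau|\le\Gamma/\kappa$.

On $\mathcal A$, we continue $q_0,\dots,q_\tau$ by setting $a_t=0$ for $t>\tau$. By Lemma 4, Theorem 1 applies with $\sigma=e^{(n+0.8)kJ}$. From (9), we get $\kappa\sigma\ge\Omega^3/e$. From (15), we get $\rho^\tau\ge e^{-8\eta k}\ge1/\Omega$ and hence $\theta\ge\Omega^{-2}$. The probability under $\mathcal G$ is thus at most

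$$
\frac{2\Gamma}{\kappa\theta\sigma}\le\frac{6\Gamma}\Omega\le\frac1{2\Gamma}.
$$

Finally, $\mathbb E\|\vartheta\|_2^2=2(\tau+1)\theta^2=R_0^2/2$ under $\mathcal G$. By Markov's inequality, $\|\vartheta\|_2\le R_0$ has probability at least $1/2$. Conditioning on this event at most doubles the bound. ∎

**Proof of Theorem 2.** We reduce from exact cover by 3-sets, which is NP-complete [22]. An instance is a matrix $E\in\{0,1\}^{3n\times m}$ with three ones per column. The question is whether $E\mathbf 1_S=\mathbf 1$ for some $S$. We may assume $m>n$, since the question is trivial otherwise. An exact cover has $n$ columns. If none exists, every set of columns that covers all rows has at least $n+1$ elements.

Construct (11) with $b=\mathbf 1$ and $g=m^{\lceil60/\epsilon\rceil}$. For fixed $\epsilon$, this takes polynomial time. We have

$$
g\le n_x\le5km\le2^{28}m^8g\le m^{36}g,\qquad\frac1{1-\rho}=2^{40}m^{20}\le m^{60}\le n_x^\epsilon.
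$$

It follows that $n_x^{1-\epsilon}\le g$, that is, $\Gamma_0\le\Gamma$. It also follows that $\tau=4k/\eta\le n_x^{1+\epsilon}\le n_x^2$.

*If there is no exact cover, then (b) holds.* Set $d_0^1=\frac12$ and $d_t^1=0$ for $t\ge1$, and draw $\vartheta$ from $\mathcal G_0$. Then $\delta\in\boldsymbol\Delta_\rho$ and $\|d\|_{\ell_2}\le1$. If $z_1\le\Gamma$, every entry of $Ea_1$ is at least $\frac12-\frac1{4\Gamma}\ge\frac14$. Each row is then covered by a column $l$ with $|a_1^l|\ge1/(4m)\ge1/U$. Thus, at least $n+1$ actuators are active, and Lemma 5 gives (b).

*If $S$ is an exact cover, then (a) holds.* Take $F$ from Lemma 3, and let $\xi_{1,t}$ be the first entry of $\xi_t$. We use the controller

$$
a_t=\mathbf 1_S\,\xi_{1,t},\qquad\hat v_t=-\sum_{j=1}^\tau F_j\zeta_{t+1-j},
$$

whose order is at most $\tau$. With $\Phi\triangleq\sum_{l\in S}\phi_l^k$, the closed-loop transfer functions are

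$$
q=\lambda\Phi d^1,\qquad z'=\Big[\kappa F(p+d^0);\ \ \frac\eta{4m}\mathbf 1_S\lambda d^1;\ \ 0\Big].
$$

Choose $\nu=\tau$ and $M=\operatorname{diag}(\psi\psi^\top,-\psi\psi^\top)\in\mathbb M$ with $\psi_j\triangleq\sqrt8\,\kappa\rho^{-j}F_j$.

The frequency response of the transformed loop is obtained by evaluating at $|\lambda|=1/\rho$. Let $\beta\triangleq\eta/4$. For complex amplitudes $p$ and $w=[\hat q;d^0;d^1]$, inequality (12) gives

$$
\begin{aligned}
\|z\|_2^2&\le4\kappa^2|F|^2\big(|p|^2+|d^0|^2\big)+\frac{2n\beta^2}{m^2\rho^2}|d^1|^2\le4\kappa^2|F|^2|p|^2+6\beta^2\|w\|_2^2,\\
s^*Ms&=8\kappa^2|F|^2\big(|\hat q+\lambda\Phi d^1|^2-|p|^2\big)\le10\beta^2\|w\|_2^2-8\kappa^2|F|^2|p|^2.
\end{aligned}
$$

Adding both lines yields

$$
\|z\|_2^2+s^*Ms\le\eta^2\|w\|_2^2-4\kappa^2|F|^2|p|^2.\tag{17}
$$

As $F\neq0$ on this circle and $\eta^2<1-\rho^2$, the form $\|z\|_2^2+s^*Ms-(1-\rho^2)\|w\|_2^2$ is negative definite in $(p,w)$ at every frequency.

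We now use the strict discrete-time Kalman–Yakubovich–Popov lemma [23]. It states that, if the state matrix has no eigenvalue on the unit circle, such a strict frequency inequality is equivalent to the corresponding strict dissipation inequality for some symmetric $P$. Controllability is not required. Here, the state matrix of $\chi$ is nilpotent, because for $\bar p=0$ and $\bar w=0$ all states vanish in finite time. We obtain

$$
V(\chi^+)-V(\chi)+s^\top Ms+\|\bar z\|_2^2-(1-\rho^2)\|\bar w\|_2^2<0\tag{18}
$$

for all $(\chi,\bar p,\bar w)\ne0$.

To see that $P\succ0$, start from any $\chi_0\ne0$ with $\bar w=0$. Choose $\bar p_t$ recursively such that $\sum_j\psi_j\bar p_{t-j}=0$, where the values before $t=0$ are those stored in the filter. By (12), $\psi(\lambda)$ has no zeros in the closed unit disc. Hence, this recursion is well defined and $\bar p_t\to0$, which implies $\chi_t\to0$. Along this trajectory, $s_t^\top Ms_t\ge0$. Thus, (18) gives $V(\chi_0)>V(\chi_1)\ge\lim_tV(\chi_t)=0$.

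Finally, multiply (18) by $\alpha$ and replace $P$ by $\alpha P$. Set $M_1=0$, $M_2=\alpha M$, $\gamma=1$, and $\mu=\rho^2$, so that $\alpha(1-\rho^2)=\mu=\alpha(\gamma-\mu)$. Dropping the nonnegative term $\alpha\|\bar z\|_2^2$ gives (3), and dropping the nonnegative term $V(\chi^+)$ gives (4). ∎

**Proof of Theorem 3.** For (i), apply $a_0=a$ and $a_t=0$ for $t\ge1$. Take $F$ from Lemma 3 for the support of $a$, and use $\hat v_t=-\sum_{j=1}^\tau F_j\zeta_{t+1-j}$. The third block of $z'$ vanishes, and the second is bounded by one. The first is

$$
\kappa F*\delta*q+\kappa F*d^0,\qquad q=\sum_la^l\phi_l^k.
$$

By (2) and (12), $|\kappa F\delta q|\le\eta/4$ on the unit circle, so the same bound holds for each coefficient of this function. By the Cauchy–Schwarz inequality, Parseval's identity on $|\lambda|=1/\rho$, and (12),

$$
\sum_j\kappa|F_j|\le\frac1{\sqrt{1-\rho^2}}\Big(\sum_j\kappa^2\rho^{-2j}F_j^2\Big)^{1/2}\le\frac{\eta}{4\sqrt{1-\rho^2}}\le\frac14.
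$$

Hence, the first block is bounded by $1/2$ whenever $\|d\|_{\rm peak}\le1$.

For (ii), consider a deterministic controller that keeps $z_t\le\Gamma$ from $x(\xi)$. Its first input $a_0$ depends only on this state. If $n+1$ entries of $a_0$ had modulus at least $1/U$, then for $d^1=0$ the event in Lemma 5 would have probability one under $\mathcal G_0$, a contradiction. Let $a$ result from $a_0$ by setting all entries of modulus less than $1/U$ to zero. Then $\|a\|_0\le n$, and $z_0\le\Gamma$ gives

$$
\|\xi-Ea\|_\infty\le\frac1{4\Gamma}+\frac mU<\frac1{2\Gamma}.\qquad∎
$$

**Proof of Corollary 3.** Take $E$ and $g$ as in the proof of Theorem 2. Set $b=0$, remove $d^1$, and use $x_0=x(\mathbf 1)$ and $\theta$ from (13). The number $\theta$ is rational with polynomially many bits. Let $n_z\le n_x$ be the dimension of $z_t$.

If an exact cover exists, use the controller from Theorem 3(i). Each entry of $z_t$ then has the form $c_0+c^\top\vartheta$ and has modulus at most one for $\|\vartheta\|_2\le R_0$. Thus, $|c_0|+R_0\|c\|_2\le1$. Since $\theta\le R_0$, its second moment under $\mathcal G$ is $c_0^2+\theta^2\|c\|_2^2\le1$. The cost is therefore at most

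$$
n_z(\tau+1)\le2n_x^3\le2g^6<\Gamma/2,
$$

where we used $n_x\le m^{36}g\le g^2$ and $g\ge2^{60}$.

If no exact cover exists, then $z_0\le\Gamma$ forces every entry of $Ea_0$ to be at least $3/4$. As before, at least $n+1$ actuators are then active. By Lemma 5, under any causal controller, some entry of some $z_t$ with $t\le\tau$ exceeds $\Gamma$ with probability at least $1/2$. The cost is therefore at least $\Gamma^2/2$. The optimal costs in the two cases differ by a factor larger than $\Gamma\ge2^{n_x^{1-\epsilon}}$. ∎
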